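# Sharp Bounds on Spurious Treatment Heterogeneity for Integrative Analysis of Randomized Trial and Real-World Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much treatment effect heterogeneity a hidden confounder can create in real-world data. The confounder has an arbitrary distribution and is independent of the covariates. It acts additively on the outcome and on the log odds of treatment, with odds ratio at most $\Gamma$. We show that the largest difference between the biases of two patients is exactly $(\Gamma-1)/(\Gamma+1)$ times the largest bias. Adjusting for $k$ powers of the propensity score leaves a bias of order at most $\omega^{k+1}$, where $\omega=(\sqrt\Gamma-1)/(\sqrt\Gamma+1)$, and no other $k$ functions of the propensity score achieve a better geometric rate. Consequently, confounded data can be combined with a trial, without a pre-test, at confounding strengths where a test-based analysis would discard them.

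## 1 Introduction

Tailoring treatment to patients requires knowing the heterogeneity of treatment effect (HTE). A randomized trial (RT) estimates it without bias but often imprecisely. Real-world (RW) data offer precision, at the risk of hidden confounding. Yang, Gao, Zeng and Wang (2023) proposed an elastic estimator that pools the two sources unless a test detects bias in the RW estimating equations. Their theory treats the scaled bias $\eta$ of these $p$ equations as an arbitrary vector in $\mathbb R^p$.

Our motivation is a pattern in their simulation results. The three components of the estimated $\eta$ nearly coincide at every strength $b$ of the omitted confounder. At $b=1$, for example, their Monte Carlo averages are $(-3.98,-3.98,-3.98)$. In that design, this is the direction produced by a bias in the intercept of the HTE alone. The RW sample therefore estimates the effect modification correctly, yet it is retained in only 3% of the replications. A symmetry of the design explains the exact equality (Example 1). This raises a general question: *without any symmetry, how much heterogeneity can a hidden confounder create?*

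Several lines of work bear on this question. Sensitivity analysis with a logistic treatment model goes back to Rosenbaum and Rubin (1983), Rosenbaum (1987) and Imbens (2003). Zhang and Tchetgen Tchetgen (2022) left the distribution of the confounder unspecified. Lin et al. (1998) obtained a constant bias by assuming that the confounder is independent of the covariates *given treatment*. Hernán and Robins (1999) pointed out that this generally fails when both affect treatment; see also VanderWeele (2008). Interaction estimates can be unbiased when the modifier is independent of both the treatment and the confounder (VanderWeele et al., 2012; Nizalova and Murtazashvili, 2016), but clinical effect modifiers usually influence treatment. The general bounds of Mathur et al. (2022) treat each stratum separately and are of first order in the strength of selection.

In data integration, Kallus et al. (2018) and Yang, Zeng and Wang (2020) estimated the bias under a parametric model supplied by the analyst. In econometrics, selection bias is commonly modeled as a function of the propensity score (Heckman et al., 1998) and approximated by series under assumed smoothness (Newey, 2009). To our knowledge, this literature does not determine how much that function can vary, or which working model approximates it best.

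We answer both questions for separable confounding, the structure used by Imbens (2003) and in the simulation above, with all distributions and functional forms left unspecified. First, we find the exact maximum of the spurious heterogeneity. It is of second order in the strength of selection, and at $\Gamma=2$ it is one sixth of the stratum-by-stratum bound. Second, we find the exact geometric rate at which a linear working model can remove the bias. Polynomials in the propensity score attain this rate, which equals Yule's coefficient of colligation. Third, we derive guarantees for an integrative estimator that needs no pre-test.

Section 2 introduces the model, and Section 3 states the bounds. Section 4 treats integrative estimation, Section 5 revisits the lung cancer analysis of Yang et al. (2023), and Section 6 concludes. Proofs are in the supplementary material, which follows the references.

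## 2 Basic setup

### 2.1 Notation and the two samples

Let $A\in\{0,1\}$ denote treatment, $Y(a)$ the potential outcomes, and $Y=Y(A)$ the observed outcome. The covariates $X$ contain the effect modifiers $Z$, whose first component is one. The HTE is $\tau(Z)$. We observe independent random samples of $m$ RT patients ($\delta=1$, index set $\mathcal A$) and $n$ RW patients ($\delta=0$, index set $\mathcal B$). Write $e_\delta(X)=\mathbb P(A=1\mid X,\delta)$, $M^{\otimes2}=MM^{\mathrm T}$ and $\operatorname{osc}f=\sup f-\inf f$.

**Assumption 1 (Valid trial).** The function $e_1(X)\in(0,1)$ is known, and
$$\mathbb E(Y\mid A=1,X,\delta=1)-\mathbb E(Y\mid A=0,X,\delta=1)=\tau(Z).$$

The trial enters only in Section 4. Until then, all expectations refer to the RW population and $\tau$ is unrestricted.

### 2.2 The confounding function

Fix $\Gamma>1$ and $\sigma>0$.

**Assumption 2 (Separable hidden confounding).** There is an unobserved variable $U$ such that

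(i) $U$ is independent of $X$;

(ii) $\operatorname{logit}\mathbb P(A=1\mid X,U)=t(X)+s(U)$, with $\operatorname{osc}s\le\log\Gamma$;

(iii) $\mathbb E\{Y(a)\mid A,X,U\}=\mu(X)+a\tau(Z)+g(U)$, with $\operatorname{var}\{g(U)\}\le\sigma^2$.

The variable $U$ may have any dimension, and no monotonicity or smoothness is required. The constant $\Gamma$ is Rosenbaum's sensitivity parameter. Because $\operatorname{var}\{g(U)\}\le\operatorname{var}\{Y(0)\mid X\}$, one may take $\sigma=1/2$ for a binary outcome. Section 3.3 considers departures from the assumption.

Put $L=\sqrt\Gamma$. After moving a constant from $s$ to $t$, we have $v=\exp\{s(U)\}\in[1/L,L]$.

**Lemma 1.** *For each $e\in[0,1]$, there is a unique $c=c(e)>0$ such that*
$$r_e=\frac{v-c}{ev+(1-e)c}$$
*has mean zero. The function $c$ is continuous, with values in $[1/L,L]$. Under Assumption 2,*
$$\mathbb E(Y\mid A=1,X)-\mathbb E(Y\mid A=0,X)=\tau(Z)+\lambda\{e_0(X)\},\qquad \lambda(e)=\mathbb E\{g(U)r_e\}.$$

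Following Yang, Zeng and Wang (2020), we call $\lambda$ the confounding function. An analyst who ignores $U$ will mistake its variation for effect modification.

**Example 1.** In the simulation of Yang et al. (2023), $X_1,X_2,U$ are independent $\mathrm N(1,1)$ variables, $Z=(1,X_1,X_2)^{\mathrm T}$, and $g(U)=U$. The log odds of treatment are $\alpha-X_1-X_2-bU$. This design is separable, although $s$ is unbounded (see Remark 2).

If exactly half the population is treated, the map
$$(X_1,X_2,U,A)\mapsto(2-X_1,2-X_2,2-U,1-A)$$
preserves the joint law. It leaves the bias and $e_0(1-e_0)$ unchanged and reverses the sign of $X_j-1$. Hence $\eta$ and the first column of the RW information matrix are both proportional to $(1,1,1)^{\mathrm T}$, and only the intercept is biased.

## 3 Sharp bounds on spurious heterogeneity

### 3.1 Variation of the bias across patients

Define
$$B=\frac{\Gamma-1}{2\sqrt\Gamma},\qquad Q=\frac{\Gamma-1}{\Gamma+1},\qquad \omega=\frac{\sqrt\Gamma-1}{\sqrt\Gamma+1}.$$
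The last two are Yule's (1912) coefficients of association and colligation for the odds ratio $\Gamma$.

**Theorem 1.** *Suppose Assumption 2 holds. For all $e,e'\in[0,1]$,*

*(a) $|\lambda(e)|\le\sigma B$;*

*(b) $|\lambda(e)-\lambda(e')|\le\sigma BQ=\dfrac{\sigma(\Gamma-1)^2}{2\sqrt\Gamma\,(\Gamma+1)}$.*

*For every $\Gamma$, each bound is attained by a binary confounder, with $e=0$ and $e'=1$.*

By continuity, the constants are also best possible for propensity scores in $(0,1)$.

Part (a) is a Kantorovich-type bound and serves as a benchmark. Applying it separately to two strata bounds the difference of their biases by $2\sigma B$. That value can be approached when the strata are allowed unrelated confounders. Part (b) shows that a common confounder achieves only the fraction $Q/2$ of it.

| $\Gamma$ | 1.5 | 2 | 3 | 5 |
|---|---|---|---|---|
| Stratum-by-stratum bound $2B$ | 0.408 | 0.707 | 1.155 | 1.789 |
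| Sharp bound $BQ$ | 0.041 | 0.118 | 0.289 | 0.596 |

Inverting (b) gives a condition for effect modification in the spirit of Cornfield et al. (1959).

**Corollary 1.** *Suppose Assumption 2 holds, and two subgroups defined by $X$ have equal average effects. Suppose their covariate-adjusted RW contrasts differ by $d>0$. Let $\Gamma_0$ be the value of $\Gamma$ at which $2\sigma B=d$. Then*
$$\Gamma\ge\left(\sqrt{\Gamma_0}+\sqrt{\Gamma_0-1}\right)^2 .$$

### 3.2 Optimal working models for the bias

Theorem 1 shows that a constant absorbs the leading part of the bias. We next determine what further terms can achieve. The answer depends on the ellipse
$$\mathcal E=\{e\in\mathbb C:\ |e|+|1-e|<1/Q\}.$$

**Theorem 2.** *Suppose Assumption 2 holds.*

*(a) The function $\lambda$ extends holomorphically to $\mathcal E$, where $|e(1-e)|\,|\lambda(e)|^2\le\sigma^2$. There is no larger connected open set to which all such confounding functions extend.*

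*(b) For each $k\ge1$, there is a polynomial $P_k$ of degree less than $k$ such that*
$$\sup_{0\le e\le1}\sqrt{e(1-e)}\,\bigl|\lambda(e)-P_k(e)\bigr|\le\frac{2\sigma\,\omega^{k+1}}{\sqrt{1-\omega^2}}. \tag{1}$$

The weight in (1) is the relevant one for estimation, because a patient's information about the HTE is proportional to $e(1-e)$. The next result shows that no other basis improves on the rate $\omega$, even one chosen with knowledge of $\Gamma$.

**Theorem 3.** *There is a constant $c_\Gamma>0$ with the following property. For any $k\ge1$ and any measurable functions $h_1,\dots,h_k$ on $(0,1)$, some binary confounder satisfying Assumption 2 has*
$$\inf_{\beta\in\mathbb R^k}\ \sup_{0<e<1}\sqrt{e(1-e)}\,\Bigl|\lambda(e)-\sum_{j=1}^k\beta_jh_j(e)\Bigr|\ge c_\Gamma\,\sigma\,k^{-3/2}\omega^k .$$

Thus the smallest linear working model that approximates every confounding function to accuracy $\epsilon$ has dimension
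$$\{1+o(1)\}\frac{\log(1/\epsilon)}{\log(1/\omega)}\qquad(\epsilon\to0).$$

Theorems 1 and 2 also give the leading constant for two given propensity scores.

**Corollary 2.** *As $\Gamma\downarrow1$, uniformly in $e,e'\in[0,1]$, the supremum of $|\lambda(e)-\lambda(e')|$ under Assumption 2 is*
$$\tfrac14\,\sigma\,|e-e'|\,(\log\Gamma)^2\{1+O(\log\Gamma)\}.$$

**Remark 1 (Connection with the S-transform).** The function $1/c(e)$ is Voiculescu's S-transform of the law of $v$, evaluated at $-e$. Its analyticity near the real interval is classical (Bercovici and Voiculescu, 1993). The contribution of Theorem 2(a) is the exact common domain and the bound on it. Passing from an ellipse to polynomial approximation is Bernstein's classical argument.

### 3.3 Departures from separability

The exact constants above require Assumption 2, but the second-order phenomenon does not require $U$ to be independent of $X$. Let $F_x$ be the law of $U$ given $X=x$, and suppose only that
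$$\operatorname{logit}\mathbb P(A=1\mid x,U)=s_x(U),\qquad \mathbb E\{Y(a)\mid A,x,U\}=a\tau(z)+g_x(U).$$
Denote the resulting bias at $x$ by $\lambda_x$.

**Proposition 1.** *Suppose $s_x$ and $s_{x'}$ have oscillation at most $\log\Gamma$, that $\operatorname{osc}g_x\le\Delta$, and that $\operatorname{osc}\log(\mathrm dF_{x'}/\mathrm dF_x)\le\log\Lambda$. Then*
$$|\lambda_x-\lambda_{x'}|\le\frac\Delta8\log\Gamma\,\log(\Gamma^2\Lambda)+\frac\Delta4\operatorname{osc}(s_x-s_{x'})+\frac{\log\Gamma}4\operatorname{osc}(g_x-g_{x'}).$$

Spurious heterogeneity of order $\Delta\log\Gamma$ under weak selection therefore needs one of two things. The confounder must be strongly associated with the modifier, or it must interact with the modifier on a scale comparable to its main effects.

**Remark 2 (Unbounded confounders).** Suppose Assumption 2 holds except that $s(U)$ falls outside an interval of length $\log\Gamma$ with probability $\epsilon$. Then $\lambda(e)$ is within $\sigma\sqrt{2\epsilon}/\{e(1-e)\}$ of a confounding function that satisfies the assumption; see Section S3.

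**Remark 3 (Role of the logistic link).** Suppose instead that $\mathbb P(A=1\mid X,U)=G\{t(X)+bs(U)\}$, with $G$ smooth and strictly increasing and $s$ bounded. As $b\to0$, the bias is
$$b\operatorname{cov}\{g(U),s(U)\}\frac{G'(t)}{G(t)\{1-G(t)\}}+o(b).$$
The ratio is constant in $t$ only if $G$ is logistic. Additivity on the log odds scale is therefore a substantive condition.

## 4 Integrative analysis without a pre-test

Let $\tau(Z)=Z^{\mathrm T}\psi_0$ and $\ell_\delta(X)=\mathbb E(Y\mid X,\delta)$. Assumptions 1 and 2 give
$$Y-\ell_\delta=(A-e_\delta)\{Z^{\mathrm T}\psi_0+(1-\delta)\lambda(e_0)\}+\varepsilon,\qquad \mathbb E(\varepsilon\mid A,X,\delta)=0. \tag{2}$$
Choose positive weights $w=w_\delta(X)$, and regress $Y-\ell_\delta$ by weighted least squares on
$$D=(A-e_\delta)\bigl(Z^{\mathrm T},\ (1-\delta)(1,e_0,\dots,e_0^{k-1})\bigr)^{\mathrm T}.$$
Let $\widehat\psi_k$ be the first $p$ coefficients. This is a residual regression in the manner of Robinson (1988), with a working confounding function as in Yang, Zeng and Wang (2020). The results below do not require the working model to be correct.

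Let $V_k$ be the leading $p\times p$ block of $(\sum_iw_iD_i^{\otimes2})^{-1}$, and let
$$V_{\rm rt}=\Bigl[\sum_{i\in\mathcal A}w_i\{A_i-e_1(X_i)\}^2Z_i^{\otimes2}\Bigr]^{-1}.$$
With inverse-variance weights, $V_{\rm rt}$ is the conditional covariance of the RT-only estimator.

**Theorem 4.** *Suppose Assumptions 1 and 2 hold, $e_\delta$ and $\ell_\delta$ are known, the inverses above exist, and $w\operatorname{var}(Y\mid A,X,\delta)\le1$. Conditionally on all treatments and covariates,*
$$\mathbb E(\widehat\psi_k-\psi_0)^{\otimes2}\preceq(1+R_k)V_k,\qquad V_k\preceq V_{\rm rt},$$
*where*
$$R_k=\frac{4\sigma^2\omega^{2k+2}}{1-\omega^2}\sum_{i\in\mathcal B}\frac{w_i\{A_i-e_0(X_i)\}^2}{e_0(X_i)\{1-e_0(X_i)\}}.$$

The last sum has mean $n\,\mathbb E(w_0)$. At fixed $\Gamma$ and with bounded weights, the bias is therefore negligible for all contrasts once $k-\log n/\{2\log(1/\omega)\}\to\infty$.

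For weak selection, a fixed $k$ suffices and the nuisance functions may be estimated. Below, the law of the data may depend on $n$, and $\|\cdot\|$ denotes the $L^2$ norm in the relevant population.

**Assumption 3 (Regularity).**

(i) The variables $Y$, $Z$ and $w$ are uniformly bounded, $\psi_0$ and $\sigma$ are fixed, and $m/n\to\rho\in(0,\infty)$.

(ii) The estimates $\widehat e_0\in[0,1]$ and $\widehat\ell_\delta$ are uniformly bounded and fitted on an independent sample. They satisfy $\|\widehat e_0-e_0\|+\|\widehat\ell_\delta-\ell_\delta\|=o_{\mathbb P}(n^{-1/4})$ for $\delta=0,1$.

(iii) The matrix $n^{-1}\sum_i\mathbb E(w_iD_i^{\otimes2})$ converges to a nonsingular $J$, and $n^{-1}\sum_i\mathbb E(w_i^2\varepsilon_i^2D_i^{\otimes2})\to\Omega$.

**Theorem 5.** *Fix $k\ge1$. Suppose Assumptions 1–3 hold with $\Gamma=\Gamma_n$, where*
$$(\log\Gamma_n)^{k+1}=o(n^{-1/2}),\qquad(\log\Gamma_n)^2\|\widehat e_0-e_0\|=o_{\mathbb P}(n^{-1/2}).$$
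*Compute $\widehat\psi_k$ with the estimated nuisance functions. Then $n^{1/2}(\widehat\psi_k-\psi_0)$ is asymptotically normal with mean zero and covariance equal to the leading $p\times p$ block of $J^{-1}\Omega J^{-1}$.*

For $k=1$, the two rate conditions reduce to $\log\Gamma_n=o(n^{-1/4})$. To compare with the elastic estimator, let $\mathcal I_{\rm rw}=\mathbb E\{w_0e_0(1-e_0)Z^{\otimes2}\mid\delta=0\}$. By Theorem 1, the scaled mean of its RW score is
$$n^{1/2}\,\mathbb E\{w_0e_0(1-e_0)\lambda(e_0)Z\mid\delta=0\}=n^{1/2}\lambda(\tfrac12)\,\mathcal I_{\rm rw}(1,0,\dots,0)^{\mathrm T}+O\{n^{1/2}(\log\Gamma_n)^2\}.$$
In this regime, the local parameter $\eta$ is confined to a single line, without the symmetry of Example 1.

Moreover, $\lambda(1/2)$ can be of exact order $\log\Gamma_n$. The displayed mean then diverges throughout the range
$$n^{-1/2}\ll\log\Gamma_n\ll n^{-1/4},$$
which is the situation in which the pre-test discards the RW sample. In the same range, $\widehat\psi_1$ has a centered normal limit and gives up only a rank-one part of $\mathcal I_{\rm rw}$.

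## 5 An application

Yang et al. (2023) analyzed adjuvant chemotherapy in 15,166 registry patients with stage IB lung cancer. Their RW-only fit gives a risk difference of $-0.076$ at the mean tumor size and a slope of $-0.029$ per standard deviation. We take this fitted line at face value, ignore sampling error, and use $\sigma=1/2$.

By Theorem 1(a), explaining away the effect at the mean tumor size requires $\Gamma$ of at least about $1.35$. The fitted effects one standard deviation above and below the mean differ by $0.058$. The stratum-by-stratum bound reaches this difference at $\Gamma_0\approx1.12$, which suggests that the heterogeneity is the more fragile finding. Under Assumption 2, however, Corollary 1 requires $\Gamma$ of at least about $1.99$, so the order of the two thresholds is reversed.

For this sample size, take $\Gamma=2$ and $w_0\equiv4$. Theorem 4 gives $\mathbb ER_3<0.05$ for a quadratic working model and $\mathbb ER_4<0.002$ for a cubic one.

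## 6 Concluding remarks

A weak confounder that acts in the same way on all patients mainly shifts the level of the HTE and changes its shape much less. Theorem 1 gives the exact limit on the change of shape at every confounding strength. Theorems 2 and 3 give the number of parameters needed to remove it.

The results have several limits. They concern hidden confounding, and do not cover failures of transportability or of outcome measurement. A comparison with the trial remains useful for detecting those failures and violations of separability. Adding powers of the propensity score also uses up RW information on any modifier that is nearly a function of that score. Finally, the bounds in Theorems 2 and 3 differ by a factor of order $k^{3/2}$, and we have not treated estimated nuisance functions when $k$ grows with $n$.

---

# Supplementary material

Throughout, $C=(L+1/L)/2$. We use the identities
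$$B^2=C^2-1,\qquad Q^2=1-C^{-2},\qquad BQ=C-C^{-1},\qquad Q^{-1}=(\omega+\omega^{-1})/2 .$$

## S1 Technical details for the sharp bounds

### S1.1 Proof of Lemma 1

The ratio defining $r_e$ is strictly decreasing in $c$. It is nonnegative at $c=1/L$ and nonpositive at $c=L$. This gives existence and uniqueness, and continuity follows from uniqueness and compactness.

If $e_0(x)=e$, put $c=e\exp\{-t(x)\}/(1-e)$. Then
$$\mathbb P(A=1\mid x,U)=\frac{ev}{ev+(1-e)c}=e+e(1-e)\frac{v-c}{ev+(1-e)c}.$$
Averaging over $U$ shows that $c=c(e)$. By Bayes' rule, the laws of $U$ among treated and untreated patients have densities $1+(1-e)r_e$ and $1-er_e$ relative to its marginal law. The difference of these densities is $r_e$, which gives the formula for $\lambda$. ∎

### S1.2 Proof of Theorem 1

Write $r=r_e$ and $r'=r_{e'}$, and mark all quantities belonging to $e'$ with a prime. Both variables have mean zero. By the Cauchy–Schwarz inequality, the two bounds follow from
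$$\mathbb Er^2\le C^2-1,\qquad\mathbb E(r-r')^2\le(C-C^{-1})^2 .$$

*Step 1: identities and part (a).* Let $\nu=ev+(1-e)c$, with values $\nu_0$ at $v=1/L$ and $\nu_1$ at $v=L$. Define
$$x_0=c-1/L,\quad x_1=L-c,\quad y=(\nu_0\nu_1)^{-1/2},\quad z=cy,\quad d=(v-1/L)(L-v)\ge0 .$$
Direct calculation gives
$$r+\frac{x_0}{\nu_0}=\frac{c(v-1/L)}{\nu\nu_0},\qquad\frac{x_1}{\nu_1}-r=\frac{c(L-v)}{\nu\nu_1}. \tag{S1}$$
Multiplying these identities and taking expectations yields
$$\mathbb Er^2=x_0x_1y^2-z^2\,\mathbb E(d/\nu^2),\qquad x_0x_1y^2=2Cyz-y^2-z^2 . \tag{S2}$$

For fixed $c$, the function
$$y^{-2}=(c-ex_0)(c+ex_1)=e^2+2Cce(1-e)+c^2(1-e)^2 \tag{S3}$$
is concave in $e$. It equals $c^2$ at $e=0$, where $z=1$, and it equals $1$ at $e=1$, where $y=1$. Hence $\min(y,z)\le1$, with equality when $y$ is largest. Since $2Cyz-y^2-z^2\le(C^2-1)\min(y,z)^2$, part (a) follows.

*Step 2: eliminating the law of $v$.* Put
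$$W=\frac{\mathbb E(rr')}{yy'},\qquad M=cc'\,\mathbb E\frac d{\nu\nu'},\qquad\kappa=\Bigl(\frac{\nu_0\nu_1'}{\nu_1\nu_0'}\Bigr)^{1/2}.$$
Clearly $M\ge0$. Also $W\ge0$, because $r$ and $r'$ are increasing functions of $v$ with mean zero. Both $\nu_1/\nu_0$ and $\nu_1'/\nu_0'$ lie in $[1,L^2]$. After exchanging $e$ and $e'$ if necessary, we may therefore assume $1\le\kappa\le L$.

Multiply each identity in (S1) by the primed version of the other, and take expectations. This gives
$$x_0x_1'=\kappa W+M,\qquad x_0'x_1=W/\kappa+M. \tag{S4}$$
Since $\kappa+L/\kappa\le1+L$,
$$W+M\ge\frac{x_0x_1'+Lx_0'x_1}{1+L}=c+(2C-1)c'-cc'-1 .$$
The arithmetic–geometric mean inequality gives $z^2\mathbb E(d/\nu^2)+z'^2\mathbb E(d/\nu'^2)\ge2yy'M$. Combining these two bounds with (S2),
$$\mathbb E(r-r')^2\le\Phi:=x_0x_1y^2+x_0'x_1'y'^2-2yy'\{c+(2C-1)c'-cc'-1\}. \tag{S5}$$
With $\alpha=z-z'$ and $\beta=y-y'$, this can be written as
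$$\Phi=2C\alpha\beta-\alpha^2-\beta^2+2(C-1)(\alpha y'-\beta z'). \tag{S6}$$

Equation (S4) also implies $0\le L^2x_0'x_1-x_0x_1'=(L^2-1)(2Cc'-cc'-1)$. Equivalently,
$$G:=2Cyz'-zz'-yy'\ge0. \tag{S7}$$

*Step 3: reduction to boundary cases.* Hold $c$ and $c'$ fixed, and maximize $\Phi$ while $e$ and $e'$ vary freely over $[0,1]$ in (S3). Inequality (S7) remains valid, since the sign of $G$ depends only on $c$ and $c'$.

The pair $(y,y')$ ranges over a rectangle. By (S5), $\Phi$ is a homogeneous quadratic in this pair and is convex in each variable separately. We may assume its maximum is positive. At a maximizer, one variable is then at the upper end of its range, since otherwise both could be scaled up. By convexity, the other variable may be taken at an end of its range.

At the upper end of the range of $y$, we have $\min(y,z)=1$. At the lower end, $y,z\le1$. Either one of them equals $1$, or (S3) is stationary at an interior $e$. In the latter case, stationarity and (S3) give
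$$1=y\{ey+C(1-e)z\}=z\{Cey+(1-e)z\},$$
so that $y,z\ge1/C$. The same statements hold for $(y',z')$.

The substitution $(y,z,y',z')\mapsto(z',y',z,y)$ preserves (S6) and (S7). It therefore suffices to consider three cases.

*Case 1: $z=z'=1$, or $y=y'=1$.* By (S6), $\Phi$ equals $-\beta^2-2(C-1)\beta$ or $-\alpha^2+2(C-1)\alpha$, respectively. Hence $\Phi\le(C-1)^2\le(C-C^{-1})^2$.

*Case 2: $z=y'=1$, or $y=z'=1$.* Put $u_1=y+z'$ and $u_2=z+y'$. Expanding both sides verifies that
$$\Phi+2(1-C^{-1})G=-u_1^2-u_2^2+(C+C^{-1})u_1u_2+(C-C^{-1})(y-z')(z-y').$$
The last term vanishes, and one of $u_1,u_2$ equals $2$. Maximizing over the other and using (S7) gives $\Phi\le(C+C^{-1})^2-4=(C-C^{-1})^2$.

*Case 3: $\min(y,z)=1$ and $y',z'\in[1/C,1]$.* Here $\alpha,\beta\ge0$. If $z=1$, then $\alpha\le1-C^{-1}$, and (S6) gives
$$\Phi\le(C^2-1)\alpha^2+2(C-1)\alpha\le(1-C^{-1})^2(C^2+2C-1)\le(C-C^{-1})^2 .$$
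If $y=1$, then $\beta=1-y'\le1-C^{-1}$, and
$$\Phi\le2\alpha(C-1+\beta)-\alpha^2\le(C-1+\beta)^2\le(C-C^{-1})^2 .$$
This proves (b).

*Step 4: attainment.* Let $U\sim\mathrm{Bernoulli}(q)$, $s(U)=U\log\Gamma$ and $g(U)=\sigma U/\sqrt{q(1-q)}$. Since $r_0=v/\mathbb Ev-1$ and $r_1=1-v^{-1}/\mathbb Ev^{-1}$,
$$\lambda(0)=\frac{\sigma(\Gamma-1)\sqrt{q(1-q)}}{1-q+\Gamma q},\qquad\lambda(1)=\frac{\sigma(\Gamma-1)\sqrt{q(1-q)}}{q+\Gamma(1-q)} .$$
Taking $q=1/(1+\Gamma)$ gives $\lambda(0)=\sigma B$. Taking $q<1/2$ with $q(1-q)=\Gamma/(\Gamma^2+6\Gamma+1)$ gives $\lambda(0)-\lambda(1)=\sigma BQ$. ∎

### S1.3 Proof of Corollary 1

The two subgroup biases are averages of $\lambda$. Theorem 1 therefore gives
$$C-C^{-1}\ge d/\sigma=\Gamma_0^{1/2}-\Gamma_0^{-1/2}.$$
Hence $C\ge\Gamma_0^{1/2}$, and the claim follows from $\sqrt\Gamma=C+\sqrt{C^2-1}$. ∎

## S2 Technical details for the working models

### S2.1 Proof of Theorem 2

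*Step 1: an inequality for complex $e$.* Suppose first that $v$ has finitely many atoms, which carry all its mass. Consider complex $e$ and $c\ne0$ such that $\nu=ev+(1-e)c$ is nonzero at every atom and $r=(v-c)/\nu$ has mean zero. Put
$$N=\mathbb E|r|^2,\qquad f_0=1-er=c/\nu,\qquad f_1=1+(1-e)r=v/\nu .$$
Expanding gives $\mathbb E|f_0|^2=1+|e|^2N$, $\mathbb E|f_1|^2=1+|1-e|^2N$, and
$$\mathbb E|f_0|^2\,\mathbb E|f_1|^2-|\mathbb E(f_1\overline{f_0})|^2=N .$$

We now use the standard argument for the Kantorovich inequality. Since $v^2+1\le2Cv$,
$$2\{\mathbb E(v^2|f_0|^2)\,\mathbb E|f_0|^2\}^{1/2}\le\mathbb E\{(v^2+1)|f_0|^2\}\le2C\,\mathbb E(v|f_0|^2).$$
Because $f_1=vf_0/c$, this says that $\mathbb E|f_0|^2\,\mathbb E|f_1|^2\le C^2|\mathbb E(f_1\overline{f_0})|^2$. Hence $N\le Q^2(1+|e|^2N)(1+|1-e|^2N)$, which rearranges to
$$N\bigl\{1-Q^2(|e|+|1-e|)^2\bigr\}\le Q^2\bigl\{1-|e(1-e)|N\bigr\}^2 . \tag{S8}$$
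In particular, $|e(1-e)|N=1$ is impossible for $e\in\mathcal E$, since (S8) would then force $N=0$.

*Step 2: continuation.* Let $\Sigma$ be the set of pairs $(e,c)$ as in Step 1 for which $e\in\mathcal E$ and $|e(1-e)|N<1$. On $\Sigma$,
$$\frac{\partial}{\partial c}\mathbb Er=-\frac{\mathbb E(f_0f_1)}c=-\frac{1-e(1-e)\mathbb Er^2}c\ne0 .$$
By the implicit function theorem, $\Sigma$ is locally the graph of a holomorphic function of $e$.

The projection $\Sigma\to\mathcal E$ is also proper. To see this, let $(e_j,c_j)\in\Sigma$ with $e_j\to e\in\mathcal E$. By (S8), the corresponding values of $N$ are bounded. Along a subsequence, $r$ therefore converges at every atom. The identities $c=\mathbb E(vf_0)$ and $1/c=\mathbb E(f_1/v)$ show that $c_j$ has a finite nonzero limit. The identity $\nu f_0=c$ shows that $\nu$ has a nonzero limit at every atom. The limiting pair satisfies $\mathbb Er=0$ and $|e(1-e)|N\le1$. Step 1 excludes equality, so the pair belongs to $\Sigma$.

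For real $e\in[0,1]$ and $c=c(e)$, we have $1-e(1-e)N=\mathbb E(f_0f_1)>0$. Thus $\Sigma$ contains the connected curve from Lemma 1. The projection is a proper local homeomorphism and hence a covering of $\mathcal E$. As $\mathcal E$ is simply connected, the component containing that curve is the graph of a holomorphic function on all of $\mathcal E$.

It follows that $\lambda=\mathbb E\{g(U)r\}$ extends holomorphically, with $|\lambda|^2\le\sigma^2N$. The definition of $\Sigma$ and (S8) give
$$|e(1-e)|\,|\lambda(e)|^2\le\sigma^2,\qquad|\lambda(e)|^2\le\frac{\sigma^2Q^2}{1-Q^2(|e|+|1-e|)^2}. \tag{S9}$$

For general $v$, approximate it uniformly by finitely valued functions of $U$ with values in $[1/L,L]$. By uniqueness in Lemma 1, the corresponding functions $c$, and hence the confounding functions, converge pointwise on $[0,1]$. The second bound in (S9) and Vitali's theorem give locally uniform convergence of the confounding functions on $\mathcal E$. The limit is holomorphic and satisfies (S9).

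*Step 3: approximation.* Substitute $e=\sin^2(\theta/2)$. Then $e(1-e)=\frac14\sin^2\theta$ and $|e|+|1-e|=\cosh(\operatorname{Im}\theta)$. The function
$$\Psi(\theta)=\tfrac12\sin\theta\ \lambda\{\sin^2(\theta/2)\}$$
is therefore holomorphic and bounded by $\sigma$ on the strip $|\operatorname{Im}\theta|<\log(1/\omega)$. It is odd, $2\pi$-periodic and real on the real line, so $\Psi(\theta)=\sum_{j\ge1}b_j\sin j\theta$ with real $b_j$.

Parseval's identity on horizontal lines approaching the boundary of the strip gives
$$\sum_{j\ge1}b_j^2\,\omega^{-2j}\le4\sigma^2 . \tag{S10}$$
Define
$$P_k(e)=2\sum_{j=1}^kb_j\frac{\sin j\theta}{\sin\theta}. \tag{S11}$$
This is a polynomial of degree less than $k$ in $\cos\theta=1-2e$. The left side of (1) is at most $\sum_{j>k}|b_j|$, so (1) follows from (S10) and the Cauchy–Schwarz inequality.

*Step 4: maximality of the ellipse.* Let $U\sim\mathrm{Bernoulli}(q)$ with $q=\sin^2(\phi/2)$ and $0<\phi<\pi$. Take $s(U)=U\log\Gamma$ and $g(U)=2\sigma U$. At propensity score $e$, let $\zeta$ be the conditional covariance of $A$ and $U$, so that $\lambda(e)=2\sigma\zeta/\{e(1-e)\}$.

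The $2\times2$ table of $(A,U)$ has odds ratio $\Gamma$, which gives Plackett's (1965) quadratic
$$\zeta=(\Gamma-1)\{e(1-q)-\zeta\}\{(1-e)q-\zeta\}.$$
Since $\zeta^2\le e(1-e)q(1-q)$, the covariance is the smaller root. Writing $a(x)=(Q^{-1}-\cos x)^{1/2}$, we obtain
$$\sigma^{-1}\sin\theta\,\Psi(\theta)=4\zeta=Q^{-1}-\cos\theta\cos\phi-a(\theta+\phi)\,a(\theta-\phi). \tag{S12}$$

The square of the last product is a quadratic polynomial in $1-2e$. Its simple zeros are at
$$1-2e=Q^{-1}\cos\phi\pm\mathrm i\,(Q^{-2}-1)^{1/2}\sin\phi .$$
As $\phi$ varies, these points cover the nonreal boundary of $\mathcal E$. Any connected open set strictly containing $\mathcal E$ contains one of them. If the corresponding $\lambda$ extended to that set, the quadratic would be the square of a holomorphic function there. This is impossible at a simple zero. ∎

### S2.2 Proof of Theorem 3

By scaling, take $\sigma=1$. Suppose that every confounder in Step 4 above can be approximated from the span of $h_1,\dots,h_k$ with weighted error at most $\epsilon$. We bound $\epsilon$ from below.

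The kernel $K(\theta,\phi)=a(\theta+\phi)a(\theta-\phi)$ is even in each variable. Regard it as an operator on complex $L^2$ of the circle, with normalized measure. By (S12), there is a subspace $H$ of dimension at most $k+2$ such that $K(\cdot,\phi)$ is within $\epsilon$ of $H$ for almost every $\phi$. Bounding the operator norm of the residual kernel by its Hilbert–Schmidt norm gives
$$|\langle Ku,u\rangle|\le\epsilon\|u\|^2\qquad\text{for all }u\perp H. \tag{S13}$$

Write
$$a(x)=(2\omega)^{-1/2}|1-\omega\exp(\mathrm ix)|=\sum_{j\in\mathbb Z}a_j\exp(\mathrm ijx),\qquad a_{-j}=a_j .$$
Let $\gamma_j$ be the Taylor coefficients of $(1-\xi)^{1/2}$, so that $\gamma_j\sim-j^{-3/2}/(2\sqrt\pi)$. By dominated convergence, as $j\to\infty$,
$$a_j=(2\omega)^{-1/2}\omega^j\sum_{l\ge0}\gamma_{j+l}\gamma_l\,\omega^{2l}\sim-d_j^2,\qquad d_j^2:=\Bigl(\frac{1-\omega^2}{8\pi\omega}\Bigr)^{1/2}j^{-3/2}\omega^j .$$

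In the Fourier basis, $K_{jl}=a_{(j-l)/2}\,a_{(j+l)/2}$ if $j-l$ is even, and $K_{jl}=0$ otherwise. For positive $j,l$ of equal parity,
$$-\frac{K_{jl}}{d_jd_l}=a_{(j-l)/2}\,\chi_{jl},\qquad\chi_{jl}=\{1+o(1)\}\Bigl(\frac{2\sqrt{jl}}{j+l}\Bigr)^{3/2}\quad(j+l\to\infty).$$
The factors $\chi_{jl}$ are bounded, and they tend to $1$ along each diagonal.

Replacing every $\chi_{jl}$ by $1$ gives a Toeplitz matrix with symbol $a(2x)\ge a_{\min}:=(Q^{-1}-1)^{1/2}>0$. On indices $j,l\ge j_0$, the difference between the two matrices has operator norm at most
$$\sum_{i\in\mathbb Z}|a_i|\sup_{j,l\ge j_0,\ j-l=2i}|\chi_{jl}-1| .$$
This tends to zero as $j_0\to\infty$, by dominated convergence. Choose $j_0=j_0(\Gamma)$ so that it is at most $a_{\min}/2$.

Since $d_j$ is decreasing, every $u$ spanned by the frequencies $j_0,\dots,j_0+k+2$ satisfies
$$-\langle Ku,u\rangle\ge\tfrac12a_{\min}\,d_{j_0+k+2}^2\,\|u\|^2 .$$
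This span has dimension $k+3$, so it contains a nonzero $u\perp H$. By (S13), $\epsilon\ge\frac12a_{\min}d_{j_0+k+2}^2$. The right side is at least $2c_\Gamma k^{-3/2}\omega^k$ for a suitable $c_\Gamma>0$ and all $k\ge1$, which proves the theorem. ∎

### S2.3 Proof of Corollary 2

By (S10), $|b_j|\le2\sigma\omega^j$. The polynomial $\sin j\theta/\sin\theta$ is bounded by $j$, so Markov's inequality bounds its derivative in $e$ by $2j^3$ on $[0,1]$. Hence $\lambda-P_2$ has Lipschitz constant $O(\sigma\omega^3)$ as $\omega\to0$. Since $P_2$ is affine,
$$\lambda(e)-\lambda(e')=(e-e')\{\lambda(1)-\lambda(0)+O(\sigma\omega^3)\},$$
uniformly over confounders and over $e,e'$. By Theorem 1, the supremum of $|\lambda(1)-\lambda(0)|$ is $\sigma BQ$. The result follows because $BQ=\frac14(\log\Gamma)^2+O\{(\log\Gamma)^4\}$ and $\omega=\tanh(\frac14\log\Gamma)$. ∎

## S3 Technical details for departures from separability

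**Proof of Proposition 1.** For a law $P$ and a bounded function $h$, let $P^h$ have density proportional to $\exp(h)$ relative to $P$. The derivative of $\mathbb E_{P^{\alpha h}}g$ in $\alpha$ is a covariance of $g$ and $h$. Therefore
$$|\mathbb E_{P^h}g-\mathbb E_Pg|\le\tfrac14\operatorname{osc}g\ \operatorname{osc}h. \tag{S14}$$

The mixed derivative of $\mathbb E_{P^{\alpha s+\beta h}}g$ in $(\alpha,\beta)$ is the joint third central moment of $g$, $s$ and $h$. By convexity, a variable in $[0,1]$ with mean $q$ has third absolute central moment at most $q(1-q)\{1-2q(1-q)\}\le1/8$. Hölder's inequality and integration over $[0,1]^2$ then give
$$|\mathbb E_{P^{s+h}}g-\mathbb E_{P^h}g-\mathbb E_{P^s}g+\mathbb E_Pg|\le\tfrac18\operatorname{osc}g\ \operatorname{osc}s\ \operatorname{osc}h. \tag{S15}$$

Let $P$ be the law of $U$ among untreated patients at $x$. The corresponding law at $x'$ is $P^h$, where
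$$h=\log\frac{\mathrm dF_{x'}}{\mathrm dF_x}+\log\frac{1+\exp(s_x)}{1+\exp(s_{x'})},\qquad\operatorname{osc}h\le\log(\Gamma^2\Lambda).$$
The laws among treated patients are obtained by further tilting with $s_x$ and $s_{x'}$, respectively. Thus
$$\lambda_x=\mathbb E_{P^{s_x}}g_x-\mathbb E_Pg_x,\qquad\lambda_{x'}=\mathbb E_{P^{h+s_{x'}}}g_{x'}-\mathbb E_{P^h}g_{x'} .$$
In the second expression, replace $g_{x'}$ by $g_x$ and then $s_{x'}$ by $s_x$. By (S14), the two errors are bounded by the last two terms in the proposition. Inequality (S15) bounds the remaining difference. ∎

**Proof of the claim in Remark 2.** Clip $s(U)$ to the given interval. Let $f(U)$ and $\widetilde f(U)$ be the treatment probabilities under the original and clipped confounders, each with its intercept chosen to give mean $e$.

On the event that no clipping occurs, $f-\widetilde f$ has constant sign. Its integral over that event has absolute value at most $\epsilon$, because its total integral is zero. Hence $\mathbb E(f-\widetilde f)^2\le\mathbb E|f-\widetilde f|\le2\epsilon$. The two confounding functions differ by $\operatorname{cov}(g,f-\widetilde f)/\{e(1-e)\}$, and the Cauchy–Schwarz inequality gives the claim. ∎

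## S4 Technical details for integrative estimation

Let $\vartheta$ consist of $\psi_0$ and the coefficients of the polynomial $P_k$ in (S11). Let $\widehat\vartheta$ be the full least squares estimate, and abbreviate $e=e_\delta(X)$.

### S4.1 Proof of Theorem 4

Put $S=\sum_iw_iD_i^{\otimes2}$ and $u=(1-\delta)(A-e)\{\lambda(e)-P_k(e)\}$. By (2),
$$\widehat\vartheta-\vartheta=S^{-1}\sum_iw_iD_i(\varepsilon_i+u_i).$$
The conditional covariance is at most $S^{-1}$. By (1), $\sum_iw_iu_i^2\le R_k$. For any vector $\xi$, the Cauchy–Schwarz inequality therefore bounds the squared conditional bias by
$$\Bigl(\xi^{\mathrm T}S^{-1}\sum_iw_iD_iu_i\Bigr)^2\le R_k\,\xi^{\mathrm T}S^{-1}\xi .$$
This proves the first inequality.

By block inversion, $V_k^{-1}$ equals $V_{\rm rt}^{-1}$ plus a Schur complement of the positive semidefinite matrix $\sum_{i\in\mathcal B}w_iD_i^{\otimes2}$. Hence $V_k\preceq V_{\rm rt}$. ∎

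### S4.2 Proof of Theorem 5

Condition on the sample used to fit the nuisance functions, and set $\widehat e_1=e_1$. By (S10) and (S11), $P_k$ has bounded coefficients and Lipschitz constant $O(\omega_n^2)$ on $[0,1]$, where $\omega_n\le\frac14\log\Gamma_n$.

Let $\widehat D$ be the estimated regressor. By (2), the residual at $\vartheta$ is
$$\widehat\varepsilon=Y-\widehat\ell_\delta-\widehat D^{\mathrm T}\vartheta=\varepsilon+u_1+(A-e)u_2,$$
where
$$u_1=\ell_\delta-\widehat\ell_\delta+(\widehat e-e)\{Z^{\mathrm T}\psi_0+(1-\delta)P_k(\widehat e)\},\qquad u_2=(1-\delta)\{\lambda(e)-P_k(\widehat e)\}.$$
Both $u_1$ and $u_2$ are functions of $(X,\delta)$.

Given $(X,\delta)$, the variable $A-\widehat e$ has mean $e-\widehat e$, and $(A-\widehat e)(A-e)$ has mean $e(1-e)$. By (1), in either sample,
$$|\mathbb E(w\widehat D\widehat\varepsilon)|=O\bigl(\|\widehat e-e\|\,\|u_1\|+\omega_n^{k+1}+\omega_n^2\|\widehat e-e\|\bigr)=o_{\mathbb P}(n^{-1/2}).$$
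Also, $\mathbb E(wD\varepsilon)=0$ and $\mathbb E|w\widehat D\widehat\varepsilon-wD\varepsilon|^2=o_{\mathbb P}(1)$. Chebyshev's inequality gives
$$n^{-1/2}\sum_iw_i\widehat D_i\widehat\varepsilon_i=n^{-1/2}\sum_iw_iD_i\varepsilon_i+o_{\mathbb P}(1),\qquad n^{-1}\sum_iw_i\widehat D_i^{\otimes2}=J+o_{\mathbb P}(1).$$
The summands $w_iD_i\varepsilon_i$ are independent, centered and uniformly bounded. The Lindeberg theorem and Slutsky's lemma show that $n^{1/2}(\widehat\vartheta-\vartheta)$ converges in distribution to $\mathrm N(0,J^{-1}\Omega J^{-1})$. Taking the first $p$ coordinates completes the proof. ∎
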